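# Rotation of strongly coupled swarms near the critical delay: almost global convergence and a sharp network threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication delay can make a swarm of self-propelled agents gather and circle a fixed point. We determine how sparse a random communication network can be if this motion is to arise from almost every initial condition. The results concern the full system of delay equations, for strong coupling, a delay slightly above its Hopf value, and nearly identical agents. On an Erdős–Rényi network with $N$ agents and mean degree $c\log N$, there is an explicit constant $c_*>1$ for which the following holds with probability tending to one. If $c>c_*$, almost every solution converges exponentially to one rigid rotation, up to an isometry of the plane. If $1<c<c_*$, the network is connected and a rigid rotation exists, but almost no solution converges to any rigid rotation. For identical agents on sufficiently good regular expanders, almost global convergence holds with a bounded number of links per agent.

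## I. Introduction

Groups of animals and robots organize into coherent motions although each member reacts to only a few others, and reacts late. For self-propelled agents joined by springs, the delay creates a motion of its own, in which the agents gather and circle a fixed point [1,2]. To use this rotating state, one needs to know whether the swarm will reach it, and how much communication that requires.

Szwaykowska *et al.* [3] studied the model on Erdős–Rényi networks and with unequal agents. Their mean-field calculations and simulations indicate that rotation survives the removal of more than half of the links. Hindes, Szwaykowska and Schwartz [4] extended the approximation to general degree distributions. On bimodal networks they found hybrid states, in which agents of low degree fail to follow the rotation. For all-to-all coupling, Hindes *et al.* [5] computed linear stability boundaries and found parameters for which ring and rotating states are both stable. A global convergence theorem must therefore restrict the parameters.

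The closest rigorous results concern swarms without delay. Kolon, Medynets and Popovici [6] proved local stability of ring states under all-to-all coupling. Medynets and Popovici [7] proved ultimate boundedness on general networks, with bounds that depend on the network. For the Kuramoto model, Abdalla *et al.* [8] proved almost global synchronization on expanders, and on Erdős–Rényi graphs down to the connectivity threshold. Their proof uses a gradient structure that is not available here.

We prove almost global convergence to rotation for strong coupling, a delay slightly above its Hopf value, and nearly identical agents. In this regime we also find the exact Erdős–Rényi threshold, which lies strictly above the connectivity threshold. The mechanism is the one observed in [4], and it has a simple quantitative form. A poorly connected agent follows the swarm stably when its forced circular motion is faster than $1/\sqrt2$ times its preferred speed, and is unstable when that motion is slower.

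The proof begins with a maximum principle that bounds all speeds uniformly in $N$. This lets us compare the swarm with its mean field for all time. A cone argument then shows that almost no solution stays near a non-rotating mean-field state. Finally, we construct the rigid rotation on the random graph and decide its stability.

## II. Model formulation

Identify the plane with $\mathbb C$, and let $A$ be the adjacency matrix of an undirected graph on $N\ge2$ agents. The model of [3], without repulsion, is
$$
\ddot r_j=\kappa_j\Big[(1-|\dot r_j|^2)\dot r_j-\frac bd\sum_lA_{jl}\big(r_j(t)-r_l(t-\tau)\big)\Big].\tag{1}
$$
Here $d$ is a nominal degree: $d=Np$ for the Erdős–Rényi graph $G(N,p)$, and the common degree for a regular graph. The coupling constant $a$ of [3] satisfies $b=ad/N$.

A *rigid rotation* is a solution $r_j=z_0+z_je^{i\Omega t}$ with $\Omega\neq0$. A solution *converges* to it if the differences of positions and of velocities tend to zero.

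Initial histories lie in $\mathcal X=C^1([-\tau,0];\mathbb C^N)$. A subset of $\mathcal X$ is *negligible* if it is covered by countably many Lipschitz graphs over closed real hyperplanes. Such a set is meagre, and is null for every nondegenerate Gaussian measure [9, Ch. 6]. "Almost every" means outside a negligible set.

Put $\sigma=\tau\sqrt b$ and $\sigma_H=\pi/\sqrt2$. The value $\sigma_H$ is the strong-coupling limit of the first Hopf curve of [2,3]. The mean-field rotation has frequency $\omega>0$ and speed $V$, where
$$
\omega^2=b(1-\cos\omega\tau),\qquad V^2=1-\frac{b\sin\omega\tau}{\omega}.\tag{2}
$$
With $\theta=\omega\tau/2$, the first equation reads $\theta/|\sin\theta|=\sigma/\sqrt2$. For $\sigma$ slightly above $\sigma_H$ it has one positive root, and $\pi<\omega\tau<2\pi$. Define $k_*>0$ and $c_*$ by
$$
2b^2V^2k_*^2=(bk_*-\omega^2)^2+\frac{\omega^2}4,\qquad c_*=\frac1{I(k_*)},\qquad I(k)=1-k+k\log k.\tag{3}
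$$
At fixed $\sigma$ and large $b$ we have $k_*\asymp b^{-1/4}$, so $c_*>1$ and $c_*-1\asymp b^{-1/4}\log b$.

**Theorem 1.** *There is $\sigma_1>\sigma_H$ such that each $\sigma\in(\sigma_H,\sigma_1)$ has a $b_0(\sigma)$ with the following property. Fix $b\ge b_0(\sigma)$, $\tau=\sigma/\sqrt b$, and $c>1$ with $c\ne c_*$. There is $h>0$ such that, for any deterministic factors with $|\kappa_j-1|\le h$, the following hold on $G(N,p)$ with probability tending to one as $N\to\infty$.*

*(a) If $c>c_*$ and $Np\ge c\log N$, there is a rigid rotation such that every history in an open set with negligible complement converges exponentially to an image of that rotation under an isometry of the plane.*

*(b) If $c<c_*$ and $Np=c\log N$, the graph is connected and a rigid rotation exists. However, the set of histories that converge to any rigid rotation is negligible.*

The second theorem is deterministic. Write $\langle u\rangle=N^{-1}\sum_ju_j$ and $\|u\|^2=\langle|u|^2\rangle$, and set
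$$
M=A/d,\qquad k_j=\sum_lM_{jl},\qquad E=M-N^{-1}\mathbf 1\mathbf 1^T .
$$
Let $\eta$ be an upper bound for the operator norm of $E$, let $h$ be an upper bound for $\max_j|\kappa_j-1|$, and put $\vartheta=\eta+h$. Note that $\|k-1\|=\|E\mathbf 1\|\le\eta$.

**Theorem 2.** *Let $b$ and $\tau$ be as in Theorem 1. The constants below do not depend on $N$.*

*(a) For each $\rho>0$ there is $\vartheta_0>0$ with the following property. If the graph is connected, $\max_jk_j\le3$ and $\vartheta\le\vartheta_0\sqrt{k_{\min}}$, then almost every solution satisfies, for one of the two signs,*
$$
\limsup_{t\to\infty}\ \min_\theta\ \max_{t-\tau\le s\le t}\big\|\dot r(s)-Ve^{i(\theta\pm\omega s)}\big\|\le\rho .
$$

*(b) There is $\eta_0>0$ such that, if the graph is regular, $\kappa_j\equiv1$ and $\eta\le\eta_0$, then the conclusion of Theorem 1(a) holds for the rotation $r_j=(V/\omega)e^{i\omega t}$.*

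For small $h$, part (a) shows that the bulk of the swarm still rotates in the situation of Theorem 1(b). Part (b) covers large complete graphs. It also covers random $d$-regular graphs of large fixed degree, for which $\|E\|\le3/\sqrt d$ with probability tending to one [10].

For the proofs, measure time in units of $b^{-1/2}$, and put $x=b^{1/4}r$ and $\varepsilon=b^{-1/2}$. The delay becomes $\sigma$, and we write $x^\sigma(t)=x(t-\sigma)$. With $w=\dot x$, Eq. (1) becomes
$$
\dot w_j=\kappa_j\big(f(w_j)+F_j\big),\qquad f(w)=(\varepsilon-|w|^2)w,\qquad F=-kx+Mx^\sigma .\tag{4}
$$
The forces satisfy
$$
\dot F=-kw+Mw^\sigma,\qquad \langle F\rangle=-\int_{t-\sigma}^t\langle kw\rangle .\tag{5}
$$
Writing a dot for the real inner product in the plane, we also have
$$
\big(f(w)-f(w')\big)\cdot(w-w')\le\Big(\varepsilon-\frac{|w|^2+|w'|^2}2\Big)|w-w'|^2.\tag{6}
$$

From now on the graph is connected, $k_j\le3$, $\varepsilon\le1$ and $h\le1/2$. Constants never depend on $N$ or on the graph. They may depend on $\sigma$, and in Secs. IV B and V also on $\varepsilon$ and on the stated degree bounds.

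## III. Swarm dynamics and the mean field

### A. A uniform speed bound

Put $m_j=1/\kappa_j$, $p_j=F_j-m_jw_j$ and $\varphi_j(w)=(|w|^2-m_j-\varepsilon)w$. For $\lambda\ge3$, let $\mathcal R_\lambda$ be the open set of states in which, for every $j$, we have $|p_j|<\varphi_j(\lambda)$ at the present time and $|w_j|<\lambda$ throughout the last delay interval.

**Lemma 3.** *Each $\mathcal R_\lambda$ is forward invariant, and every solution enters $\mathcal R_3$.*

*Proof.* With $\psi_j(w)=\varphi_j(w)-k_jw$, Eqs. (4) and (5) give
$$
m_j\dot w_j=p_j-\varphi_j(w_j),\qquad \dot p_j+p_j=\psi_j(w_j)+(Mw^\sigma)_j.\tag{7}
$$
Since $m_j+\varepsilon+k_j\le6<3\lambda^2/4$, the maximum of $|\psi_j|$ on the disc $|w|\le\lambda$ is $\psi_j(\lambda)$, attained only on the boundary. While all speeds are at most $\lambda$, the last right side in (7) therefore has modulus at most $\psi_j(\lambda)+k_j\lambda=\varphi_j(\lambda)$. Thus $|p_j|<\varphi_j(\lambda)$ persists. The first equation then prevents $|w_j|$ from reaching $\lambda$. This proves invariance.

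Every history lies in some $\mathcal R_\lambda$, so $w$, $F$ and $\dot w$ stay bounded. So does the graph Laplacian of the positions, $kx-Mx=-F-M(x-x^\sigma)$. By connectedness, the orbit is precompact modulo translations. Its limit set consists of entire solutions.

Suppose the limit set is not contained in $\mathcal R_3$. Take the least $\lambda\ge3$ for which the defining inequalities hold weakly on it. Equality occurs somewhere. If $|w_j(t_0)|=\lambda$, this is a maximum in time, and (7) gives $|p_j(t_0)|=\varphi_j(\lambda)$. So in either case the vector
$$
p_j(t_0)=\int_{-\infty}^{t_0}e^{t-t_0}\big[\psi_j(w_j)+(Mw^\sigma)_j\big]\,dt
$$
has the largest possible modulus. Hence there is a unit vector $e$ such that agent $j$ and all its neighbors have velocity $\lambda e$ at all sufficiently early times.

Each neighbor $l$ then has $p_l=\varphi_l(\lambda)e$, so the argument spreads through the graph. At early times the whole swarm has velocity $\lambda e$. Equations (4) and (5) now give $\lambda^2-\varepsilon=-\sigma\langle k\rangle$, which is impossible. ∎

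In $\mathcal R_3$, all of $w_j$, $F_j$ and $\dot w_j$ are bounded by an absolute constant.

### B. Collapse onto the center of mass

Let $W=\langle w\rangle$, and define the dispersion $D$ by $D^2=\|w-W\|^2+\|F-\langle F\rangle\|^2$.

**Lemma 4.** *Every solution satisfies $\limsup D\le C(\varepsilon+\vartheta)^{1/4}$. If $|W|^2\ge4\varepsilon$ at all large times, then $\limsup D\le C\vartheta^{1/4}$.*

*Proof.* Work in $\mathcal R_3$, and put $u=w-W$ and $\Phi=F-\langle F\rangle$. With errors measured in $\|\cdot\|$,
$$
\dot u=f(w)-\langle f(w)\rangle+\Phi+O(\vartheta),\qquad\dot\Phi=-u+O(\vartheta).
$$
Let $H=D^2/2$ and $K=\langle u\cdot\Phi\rangle$. Take $\beta=\varepsilon+\vartheta$ for the first claim and $\beta=\vartheta$ for the second. By (6) and the uniform bounds,
$$
\dot H\le-\tfrac18\|u\|^4+C\beta,\qquad \dot K\ge H-C\|u\|^2-C\beta .
$$
For a small constant $\gamma$, the function $L=H(1-\gamma K)$ lies between $H/2$ and $2H$, and
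$$
\dot L\le-\tfrac1{16}\|u\|^4-\gamma H^2+C\gamma H\|u\|^2+C\beta\le-\tfrac\gamma2H^2+C\beta .
$$
Hence $\limsup H\le C\sqrt\beta$. ∎

Averaging (4) and using (5) gives, in $\mathcal R_3$,
$$
\dot W=f(W)-\int_{t-\sigma}^tW+O(D+\vartheta).\tag{8}
$$

### C. Limit sets

Dropping the error in (8) gives the mean-field equation
$$
\dot W=(\varepsilon-|W|^2)W-\int_{t-\sigma}^tW.\tag{9}
$$
Its state is the segment $W_t\in Y=C([-\sigma,0];\mathbb C)$. Its rotating solutions form two circles $\Gamma_\varepsilon^\pm=\{Se^{i(\theta\pm\nu t)}\}$, where
$$
\nu^2=1-\cos\nu\sigma,\qquad S^2=\varepsilon-\frac{\sin\nu\sigma}\nu.\tag{10}
$$
The speed $S$ stays bounded away from zero as $\varepsilon\to0$. We take $\sigma_1$ close enough to $\sigma_H$ that $\nu^2\ge3/2$.

Put $\Delta(\lambda)=\lambda+(1-e^{-\lambda\sigma})/\lambda$. In the rotating frame, the characteristic exponents of $\Gamma_\varepsilon^\pm$ are the zeros of
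$$
\chi(\lambda)=\big(\Delta(\lambda+i\nu)+2S^2-\varepsilon\big)\big(\Delta(\lambda-i\nu)+2S^2-\varepsilon\big)-S^4 .
$$
Let $\mathcal A$ be the set of entire solutions of (9) with $\varepsilon=0$ and $|W|\le3$. We give it the shift flow and the topology of locally uniform convergence.

**Proposition 5.** *For $\sigma-\sigma_H$ positive and small, the following hold.*

*(i) The set $\mathcal A$ contains a torus $\Sigma=\{e^{i\theta}q(\cdot+s)\}$, where $q$ is real and periodic. Every compact invariant, internally chain transitive subset of $\mathcal A$ lies in one of $\{0\}$, $\Sigma$, $\Gamma_0^+$, $\Gamma_0^-$.*

*(ii) The solutions $0$ and $q$ are linearly unstable in $Y$.*

*(iii) For small $\varepsilon\ge0$, $\chi$ has a simple zero at the origin. Its other zeros have negative real parts, uniformly in $\varepsilon$.*

The proof is in Appendix A. This proposition fixes $\sigma_1$.

**Lemma 6.** *Let $\delta>0$. If $\varepsilon+\vartheta$ is small enough, then for every solution of (4) the segment $W_t$ eventually stays within $\delta$ of one of these four sets.*

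*Proof.* Otherwise take counterexamples with $\varepsilon+\vartheta\to0$. Restrict each $W$ to the times after entry into $\mathcal R_3$, and extend it to the left by a constant. All these functions lie in one compact shift-invariant space of uniformly Lipschitz functions.

The limit set of each $W$ under the shift is internally chain transitive, as is the limit set of any precompact orbit [11]. A subsequence of these sets converges in the Hausdorff metric. The limit is again invariant and internally chain transitive, since the flow is the same for all of them. By Lemma 4 and (8), the limit lies in $\mathcal A$. Proposition 5(i) gives a contradiction. ∎

## IV. Collective motions

### A. Non-rotating states

We show that almost no solution stays near $\{0\}$ or $\Sigma$. The solution map $\mathcal S_t$ of (4) need not be invertible, so we first check that unstable directions can be reached from the initial data.

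**Lemma 7.** *If $t$ is a multiple of $\sigma$ and $T\ge\sigma$, the closure of the range of $D\mathcal S_{t+T}(\phi)$ contains the range of $D\mathcal S_T(\mathcal S_t\phi)$.*

*Proof.* The variational equation is $m\ddot y=Df(w)\dot y-ky+My^\sigma$. Its solution after time $t$ depends continuously, in $C^1$, on the triple
$$
\big(y(t),\ \dot y(t),\ My|_{[t-\sigma,t]}\big)\in\mathbb C^N\times\mathbb C^N\times L^2([t-\sigma,t];\operatorname{ran}M).
$$
Initial histories give a dense set of triples. It therefore suffices to show that the map which advances triples by time $\sigma$ has dense range.

Prescribe the final values of $y$ and $\dot y$. Prescribe also a $C^2$ function, compatible with those values, for the component of $y$ in $\operatorname{ran}M$. The resulting triples are dense. The projection of the equation onto $\ker M$ has no delayed term, and its mass matrix is positive definite. Solve it backward for the component of $y$ in $\ker M$. The projection onto $\operatorname{ran}M$ then defines $My^\sigma$, which gives a preimage. ∎

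**Proposition 8.** *(a) Let $\mathcal M$ be $\{0\}$ or $\Sigma$. There is $\delta>0$, depending only on $\sigma$, such that if $\varepsilon+\vartheta/\sqrt{k_{\min}}\le\delta$, then the histories with $D(t)\le\delta$ and $\operatorname{dist}(W_t,\mathcal M)\le\delta$ for all large $t$ form a negligible set.*

*(b) The histories that converge to an isometric image of a given linearly unstable rigid rotation form a negligible set.*

*Proof.* (a) Let $\Theta$ be the time-$T$ map of (9) with $\varepsilon=0$, where $T\ge\sigma$ is a multiple of the period of $q$. It fixes every $m\in\mathcal M$. The compact operators $L_m=D\Theta(m)$ depend continuously on $m$ and all have the same spectrum.

Let $P_m\ne0$ be the spectral projection for the part outside the closed unit disc, and put $Q_m=1-P_m$. For $T$ large there is $\Lambda\ge1$ such that, for every $m$, the operator $L_m$ expands $\operatorname{ran}P_m$ by at least $100\Lambda$ and has norm at most $\Lambda$ on $\operatorname{ran}Q_m$. Fix this $T$. Below, $o(1)$ refers to $\delta\to0$.

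Let $\mathcal E_n$ be the set of histories whose solutions lie in $\mathcal R_3$ and satisfy the two stated bounds for all $t\ge n\sigma$. It suffices to show that each $\mathcal E_n$ is negligible.

*Differences of solutions.* Let $y$ be the difference of two solutions from $\mathcal E_n$. Put
$$
U=\langle\dot y\rangle,\qquad\zeta=y-\langle y\rangle,\qquad H=\|\dot\zeta\|^2+\langle k|\zeta|^2\rangle,
$$
$$
|y_t|_\perp=\max_{[t-\sigma,t]}\sqrt H,\qquad [y_t]=|U_t|_Y+|y_t|_\perp .
$$
The difference obeys
$$
\ddot y_j/\kappa_j=(\varepsilon-B_j)\dot y_j-k_j\zeta_j-k_j\int_{t-\sigma}^tU+(E\zeta^\sigma)_j.\tag{11}
$$
Here $B_j\ge0$ is the Jacobian of $|w|^2w$, averaged between the two velocities.

Suppose that at some time $t\ge n\sigma$ we have $|U_t|_Y\le\sqrt\delta$, and the first solution has $W_t$ within $2\delta$ of $m\in\mathcal M$. By (8), both means remain $o(1)$-close to the orbit of $m$ on $[t,t+T]$. Thus $\langle|B_j-B|^2\rangle=o(1)$, where $B$ is the Jacobian along that orbit. Also $\eta\|\zeta\|\le\delta\sqrt H$.

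Average (11). Separately, multiply (11) by $\dot\zeta_j$ and average, discarding the term $-\langle\dot\zeta_j\cdot B_j\dot\zeta_j\rangle\le0$. For $s\in[t,t+T]$ this gives
$$
\dot U=-BU-\int_{s-\sigma}^sU+o(1)[y_s],\qquad \dot H\le o(1)\sqrt H\,[y_s].
$$
By Gronwall's inequality,
$$
|U_{t+T}-L_mU_t|_Y\le o(1)[y_t],\qquad |y_{t+T}|_\perp\le|y_t|_\perp+o(1)[y_t].\tag{12}
$$
The same estimates hold for the variational equation along a solution from $\mathcal E_n$.

*The cone.* Define the open cone
$$
\mathcal C_m=\big\{y_t:\ |P_mU_t|_Y>|Q_mU_t|_Y+|y_t|_\perp\big\}.
$$
We claim that $y_t\notin\mathcal C_m$ under the preceding assumptions. Suppose otherwise, and let $\alpha=|P_mU_t|_Y$. By (12),
$$
\alpha^+:=|P_mU_{t+T}|_Y\ge99\Lambda\alpha,\qquad |Q_mU_{t+T}|_Y+|y_{t+T}|_\perp\le2\Lambda\alpha .
$$
Each mean is within $\delta$ of a fixed point of $\Theta$, so by (8) it moves by at most $C\delta$ in time $T$. This has two consequences.

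First, $\alpha^+-\alpha\le C\delta$, and hence $|U_{t+T}|_Y\le C\delta\le\sqrt\delta$. Second, a point $m'\in\mathcal M$ within $\delta$ of $W_{t+T}$ is $O(\delta)$-close to $m$. Hence $y_{t+T}\in\mathcal C_{m'}$ and $|P_{m'}U_{t+T}|_Y\ge2\alpha$.

The assumptions therefore hold again at time $t+T$. Iteration makes $U$ unbounded, which proves the claim.

*The covering.* Fix $\phi\in\mathcal E_n$ and $t=n\sigma$, and choose $m,m'$ along its solution as above. The cone $\mathcal C_m$ is nonempty, since we may perturb all agents equally. The linearized flow maps it into $\mathcal C_{m'}$. By Lemma 7, some $e\in\mathcal X$ has $D\mathcal S_{t+T}(\phi)e\in\mathcal C_{m'}$.

Since $\mathcal S_{t+T}$ is $C^1$, the claim at time $t+T$ shows that differences of points of $\mathcal E_n$ near $\phi$ avoid an open cone about $e$. Near $\phi$, the set $\mathcal E_n$ thus lies in a Lipschitz graph over a hyperplane complementary to $e$. Separability of $\mathcal X$ gives a countable cover.

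(b) Use the same argument with $Y$ equal to $\mathcal X$ modulo translations, $U_t$ the class of $y_t$, and $|\cdot|_\perp=0$. Take for $\mathcal M$ the circle of states of the rotation or of its mirror image, and for $\Theta$ a period map of (4). Estimate (12) is then the $C^1$ smoothness of $\Theta$. ∎

**Corollary 9.** *There is $\varepsilon_0(\sigma)>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and $\rho>0$. If $\vartheta/\sqrt{k_{\min}}$ is small enough, almost every solution eventually satisfies $D\le\rho$ and $\operatorname{dist}(W_t,\Gamma_\varepsilon^\pm)\le\rho$, for one of the two signs.*

*Proof.* By Proposition 5(iii) and linearized stability, $\Gamma_\varepsilon^\pm$ uniformly attracts a fixed $\delta$-neighborhood of $\Gamma_0^\pm$ under (9), for all small $\varepsilon$. Decrease $\delta$ and $\varepsilon_0$ so that $|W|^2\ge4\varepsilon$ in this neighborhood. By Lemmas 4 and 6 and Proposition 8(a), after a further decrease of $\varepsilon_0$, almost every solution eventually stays in one of the two neighborhoods.

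Lemma 4 then gives $\limsup D\le C\vartheta^{1/4}$. As $\vartheta\to0$, any limit of sufficiently late translates of $W$ is an entire solution of (9) in that neighborhood. Such a solution lies on $\Gamma^\pm_\varepsilon$. ∎

### B. Rotating state

Velocities $w_j=v_je^{i\Omega t}$ define a rigid rotation exactly when
$$
\Psi(v_j;k_j,\Omega,\kappa_j)=(Mv)_j,\qquad
\Psi(v;k,\Omega,\kappa)=e^{i\Omega\sigma}\Big[k-\frac{\Omega^2}\kappa-i\Omega(\varepsilon-|v|^2)\Big]v.\tag{13}
$$
Replacing $(Mv)_j$ by $k_jS$ gives the approximation used in [3] for the radii and phase offsets. The next lemma, proved in Appendix B, describes one agent under this forcing.

**Lemma 10.** *For small $\varepsilon>0$ the following hold.*

*(i) If $(k,\xi,\Omega,\kappa)$ lies in a small neighborhood of the segment $\{(k,kS,\nu,1):0\le k\le3\}$, then $\Psi(v;k,\Omega,\kappa)=\xi$ has exactly one solution $v=G(k,\xi,\Omega,\kappa)$. The function $G$ is smooth, and is bounded together with its first two derivatives.*

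*(ii) Put $v(k)=G(k,kS,\nu,1)$ and $s=|v(k)|$. Deviations from this forced motion obey, in the rotating frame,*
$$
\dot u=-i\nu u+f(s+u)-f(s)+\Phi,\qquad\dot\Phi=-i\nu\Phi-ku.\tag{14}
$$
*The origin is linearly unstable for $0<k<k_*$. For $k_*<k\le3$ it is linearly and globally asymptotically stable.*

Note that $v(1)=S$. Let $k_2\in(0,1)$ satisfy $I(k_2)=0.99$. We choose $b_0(\sigma)$ so that Corollary 9 and Lemma 10 apply and $k_*<k_2$. From here on, $\varepsilon$ is fixed.

**Proposition 11.** *For each $k_1>k_*$ there is $\delta>0$ with the following property. Suppose that $k_{\min}\ge k_1$, $\vartheta\le\delta$, and (13) has a solution with*
$$
|\Omega-\nu|+\max_j|v_j-v(k_j)|\le\delta.\tag{15}
$$
*Then the histories that converge exponentially to an isometric image of this rotation form an open set with negligible complement.*

*Proof.* Let $(w^*,F^*)$ be the rotation, taken with any phase, and let $W^*$ be the solution in $\Gamma^+_\varepsilon$ with the same phase. By (15), $\|v-S\|\le C\delta$. For a solution in $\mathcal R_3$, put
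$$
u=w-w^*,\qquad\Phi=F-F^*,\qquad\rho(t)=\max_{[t-\sigma,t]}\|u\|+\|\Phi(t)\| .
$$
Each agent satisfies
$$
\dot u_j=\kappa_j\big(f(w^*_j+u_j)-f(w^*_j)+\Phi_j\big),\qquad\dot\Phi_j=-k_ju_j+g_j,\qquad g=Mu^\sigma .
$$

By Lemma 10(ii) and compactness, the flow of (14) halves the norm in a fixed time, uniformly for $k\in[k_1,3]$ and data in a given ball. In the frame rotating with $w_j^*$, the present vector field differs from (14) by at most $C\delta|(u_j,\Phi_j)|+|g_j|$. Lemma 3 keeps $(u_j,\Phi_j)$ in a fixed ball. Comparison over successive time steps gives, for small $\delta$,
$$
|(u_j,\Phi_j)(t)|\le Ce^{-\gamma t}|(u_j,\Phi_j)(0)|+C\int_0^te^{-\gamma(t-s)}|g_j(s)|\,ds.\tag{16}
$$

Fix $T$ and write $\rho=\rho(0)$. Let $o(1)$ refer to $\rho+\delta\to0$ at fixed $T$. Gronwall's inequality gives $\rho(t)\le C_T\rho$ on $[0,T]$. By (5), the mean $U=\langle u\rangle$ satisfies
$$
\dot U=Df(W^*)U-\int_{t-\sigma}^tU+o(1)\rho .
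$$
Indeed, the nonlinear error is at most $C\langle|u_j|^2+|w_j^*-W^*||u_j|\rangle$. By Proposition 5(iii), after decreasing $\gamma$,
$$
U=i\beta W^*+O(e^{-\gamma t}\rho)+o(1)\rho,
$$
where $\beta$ is real and $\beta=O(\rho)$. The constants in these two $O$ terms do not depend on $T$.

Replace $(w^*,F^*)$ by $e^{i\beta}(w^*,F^*)$. The new initial error is $O(\rho)$. The new input $g=U^\sigma+Eu^\sigma$ has norm at most $Ce^{-\gamma t}\rho+o(1)\rho$. Hence (16) gives
$$
\rho(T)\le\big(C(1+T)e^{-\gamma T}+o(1)\big)\rho .
$$
Choose $T$ large, and then $\rho_0$ and $\delta$ small. Whenever $\rho<\rho_0$, the error halves in time $T$, at the cost of a phase change $O(\rho)$.

The phase changes are summable, so velocities and forces converge exponentially. Each position then converges to the rotation up to a constant offset. Convergence of the forces puts these offsets in the kernel of the Laplacian, so they are equal. The mirror image is treated in the same way.

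Convergence is thus equivalent to an open condition: at some time the state lies in $\mathcal R_3$, with $\rho<\rho_0$ for some phase and orientation. By Corollary 9 and (5), almost every solution meets this condition if $\delta$ is small enough. ∎

*Proof of Theorem 2.* Part (a) is Corollary 9 in the original units. In part (b), the graph is connected once $\eta<1$. Apply Proposition 11 with $k_j=1$, $v_j=S$ and $\Omega=\nu$. ∎

## V. Random communication networks

We use the following facts about $G(N,p)$, with $d=Np$ and fixed $k\in(0,1)$. Each holds with probability tending to one.

- If $d\ge\log N$, then $\|E\|\le\eta:=C_0/\sqrt d$ for an absolute constant $C_0$ [12, Thm. 5.2].
- If $d\ge\log N$, then $\max_jk_j\le3$, by Chernoff's bound and $I(3)>1$.
- If $d\ge c\log N$ and $cI(k)>1$, then the graph is connected and $k_{\min}\ge k$ [13, Chs. 3 and 7].
- If $d=c\log N$ and $cI(k)<1$, then $k_{\min}\le k$ [13, Ch. 3].

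### A. Existence of the rigid rotation

The bound on $E$ controls averages, whereas (15) concerns every agent. We pass from one to the other with a leave-one-out argument, a device taken from entrywise eigenvector analysis [14].

**Proposition 12.** *For each $\delta>0$ there is $h>0$ such that, if $d\ge\log N$, then with probability tending to one (13) has a solution satisfying (15), with $\langle v\rangle$ real and positive.*

*Proof.* For real $Z$ and $\Omega$, put
$$
\Xi(Z,\Omega)=\Psi(Z;1,\Omega,1)-Z=Ze^{i\Omega\sigma}\big[1-\Omega^2-e^{-i\Omega\sigma}-i\Omega(\varepsilon-Z^2)\big].\tag{17}
$$
This function has a nondegenerate zero at $(S,\nu)$. The real part of the bracket is independent of $Z$ and has $\Omega$-derivative $-2\nu+\sigma\sin\nu\sigma<0$. The imaginary part has $Z$-derivative $2\nu S\neq0$. Consequently $G(1,Z,\Omega,1)-Z$ also has a nondegenerate zero there.

Fix $\delta'$ much smaller than $\delta$, and let $\mathcal P$ be the radial projection of $\mathbb C$ onto the disc of radius $\delta'$. For $(Z,\Omega)$ near $(S,\nu)$, solve
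$$
y_j=G\big(k_j,\ k_jZ+\mathcal P((Ey)_j),\ \Omega,\ \kappa_j\big)-Z.\tag{18}
$$
This is a contraction in $\|\cdot\|$, with constant $C\eta$. Its solution has bounded entries, is Lipschitz in $(Z,\Omega)$ for that norm, and satisfies
$$
\|y-(G(1,Z,\Omega,1)-Z)\|\le C\vartheta .
$$
By nondegeneracy and Brouwer's theorem, $\langle y\rangle=0$ at some point of a disc $\mathcal B$ of radius $C\vartheta$ about $(S,\nu)$. Throughout $\mathcal B$ we have $\|y\|\le C\vartheta$.

At that point $Ey=My$. If also $\max_j|(My)_j|\le\delta'$, then $\mathcal P$ is inactive, and $v=Z+y$ satisfies (13) and (15). We prove this last bound on all of $\mathcal B$.

Fix $(Z,\Omega)\in\mathcal B$ and an agent $j$. Let $y^{(j)}$ solve (18) with row and column $j$ of $E$ removed, and with $k_l$ replaced by $k_l-M_{lj}$. This vector does not depend on the edges at $j$. In the unnormalized Euclidean norm $|\cdot|_2$, the $j$th columns of $M$ and $E$ have size $O(\eta)$. The contraction therefore gives $|y-y^{(j)}|_2\le C\eta$ on the common indices, and
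$$
|(My)_j|\le\frac1d\sum_{l\ne j}A_{jl}|y_l^{(j)}|+C\eta^2 .
$$

Condition on the graph without $j$. We need only consider outcomes in which $y^{(j)}$ is defined, has bounded entries, and satisfies $N^{-1}\sum_l|y^{(j)}_l|\le C\vartheta$. The sum above then has independent bounded terms and mean at most $C\vartheta d$. By Chernoff's bound, it exceeds $\delta'd/2$ with probability at most
$$
(C\vartheta/\delta')^{\delta'd/C}\le N^{-5},
$$
provided $h$ is small and $N$ is large.

Take a union bound over $j$ and over an $N^{-1}$-net of $\mathcal B$ with $O(N^2)$ points. Each entry of $My$ is $C\sqrt N$-Lipschitz in $(Z,\Omega)$, so the bound extends to all of $\mathcal B$. ∎

### B. Loss of stability

An unstable diagonal block need not make a large non-normal system unstable. We also use the fact that the poorly connected agents are few and far apart.

**Proposition 13.** *Let $d=c\log N$ with $1<c<c_*$. If $\delta$ and $h$ are small, then with probability tending to one every rigid rotation satisfying (15) is linearly unstable.*

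*Proof.* There are constants $0<k_0<k_1<k_*$ such that, with probability tending to one, an agent $j_0$ of minimum degree has $k_{j_0}\in[k_0,k_1]$. Let $\mathcal U=\{j:k_j\le k_2\}$, let $\mathcal V$ be its complement, and put $\ell=\lfloor\log N/(2\log d)\rfloor$.

Chernoff's bound gives $\mathbb E|\mathcal U|\le N^{1-0.99c+o(1)}$. The expected number of paths of length at most $\ell+1$ joining two points of $\mathcal U$ is at most
$$
Nd^{\ell+1}N^{-1.98+o(1)}\to0 .
$$
Here we count only the edges from the two endpoints to vertices off the path, which are independent. We may therefore assume that $|\mathcal U|\le N^{0.01}$, and that distinct points of $\mathcal U$ are at distance greater than $\ell+1$.

*The characteristic matrix.* Write the plane as $\mathbb R^2$, with $J$ the rotation by a right angle. In the rotating frame, the characteristic matrix is $\mathcal D-M\otimes g$. Here $\mathcal D$ is block diagonal, and
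$$
\mathcal D_j(\lambda)=\kappa_j^{-1}(\lambda+\Omega J)^2-Df(v_j)(\lambda+\Omega J)+k_j,\qquad g(\lambda)=e^{-\sigma(\lambda+\Omega J)}.
$$
For bounded $\lambda$, each $\mathcal D_j$ is within $C(\delta+h)$ of the block $\mathcal D^0(k_j)$ formed with $v(k_j)$, $\nu$ and $\kappa=1$. The determinant of $\mathcal D^0(k)$ is the monic quartic characteristic polynomial of (14).

By Lemma 10, $\det\mathcal D^0(k_{j_0})$ has a root $\lambda_0$ with $\operatorname{Re}\lambda_0\ge4r$, where $r>0$ is independent of $N$. We work on the disc $|\lambda-\lambda_0|\le3r$.

*The well-connected agents.* For $j\in\mathcal V$, the inverses $\mathcal D_j^{-1}$ are uniformly bounded on this disc. Moreover $N^{-1}\sum_{\mathcal V}\mathcal D_j^{-1}$ is close to $\mathcal D^0(1)^{-1}$, and
$$
\det(\mathcal D^0(1)-g)=(\lambda^2+\nu^2)\chi(\lambda)
$$
is bounded away from zero by Proposition 5(iii). The Woodbury formula shows that $\mathcal D_{\mathcal V}-N^{-1}\mathbf 1\mathbf 1^T\otimes g$ has a bounded inverse. Since $\eta\to0$, so does $\mathcal T=\mathcal D_{\mathcal V}-M_{\mathcal V}\otimes g$.

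*The poorly connected agents.* For $j\in\mathcal U$, the column $\mu_j=Me_j$ is supported in $\mathcal V$. The Schur complement on $\mathcal U$ has diagonal blocks $\mathcal D_j-\Pi_{jj}$ and off-diagonal blocks $-\Pi_{jl}$, where
$$
\Pi_{jl}=(\mu_j^T\otimes g)\,\mathcal T^{-1}(\mu_l\otimes g).
$$
We have $\Pi_{jj}=O(1/d)$. For $j\ne l$, put $K=(M_{\mathcal V}\otimes g)\mathcal D_{\mathcal V}^{-1}$ and expand
$$
\mathcal T^{-1}=\mathcal D_{\mathcal V}^{-1}\sum_{n<\ell}K^n+\mathcal T^{-1}K^\ell .
$$
The finite sum contributes nothing, because no walk of length at most $\ell+1$ joins $j$ to $l$. Since $M$ has nonnegative entries, the remainder is at most $C^{\ell+1}|M^{\ell+1}e_l|_2$.

The column sums of $M$ are at most $3$, so $|M^{n+1}e_l|_2\le\eta|M^ne_l|_2+3^nN^{-1/2}$. Therefore $|\Pi_{jl}|\le N^{-1/4+o(1)}$. The entire off-diagonal part has norm at most $N^{-0.24+o(1)}$.

*Counting zeros.* Put $f_j=\det(\mathcal D_j-\Pi_{jj})$. For each $j$, choose a circle about $\lambda_0$, with radius in $[2r,3r]$, at distance at least $r/10$ from the roots of $\det\mathcal D^0(k_j)$. By Rouché's theorem, $f_j$ has at most four zeros inside it. Divide out these zeros and apply the minimum modulus principle. On $|\lambda-\lambda_0|\le r$ this gives
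$$
|f_j(\lambda)|\ge C^{-1}\min\{1,\text{distance from $\lambda$ to these zeros}\}^4 .
$$
Rouché's theorem on a smaller circle shows that $f_{j_0}$ has a zero within $r/2$ of $\lambda_0$.

There are at most $4|\mathcal U|$ zeros in all. Some circle about $\lambda_0$ with radius in $(r/2,r)$ therefore stays at distance at least $1/(C|\mathcal U|)$ from them. On that circle the diagonal part has an inverse of norm at most $C|\mathcal U|^4\le CN^{0.04}$.

Switching on the off-diagonal part thus creates no zero of the determinant on the circle, and preserves the number of zeros inside. That number is at least one, and every point inside has positive real part. ∎

### C. The threshold

*Proof of Theorem 1.* If $c>c_*$, choose $k_1\in(k_*,1)$ with $cI(k_1)>1$. Then $k_{\min}\ge k_1$ with probability tending to one. Propositions 12 and 11 give (a).

Let $1<c<c_*$. The graph is connected and $k_{\min}$ is bounded below, so Corollary 9 applies. Proposition 12 gives a rotation $(v,\Omega)$. By Propositions 13 and 8(b), its isometric images attract only a negligible set.

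Suppose that a solution outside the exceptional set of Corollary 9 converges to a rigid rotation $(\tilde v,\tilde\Omega)$. After an isometry, $\langle\tilde v\rangle$ is positive. By that corollary, $\|\tilde v-S\|+|\tilde\Omega-\nu|$ is as small as we wish when $h$ is small and $N$ is large. It remains to show that the two rotations coincide.

Put $u=\tilde v-v$ and $P=(\langle u\rangle,\tilde\Omega-\Omega)\in\mathbb R^2$. Then
$$
|u_j|\le C\big(|(Mu)_j|+|\tilde\Omega-\Omega|\big).
$$
When the bracket is small, this follows from Lemma 10(i). Otherwise it follows from $|u_j|\le6$, which holds by Lemma 3. Since $Mu=\langle u\rangle+Eu$, we obtain $\|u\|\le C|P|$.

Now subtract the two copies of (13) and average. The result is $D\Xi(S,\nu)P=o(1)|P|$, where $o(1)$ can be made arbitrarily small. Since $D\Xi(S,\nu)$ is invertible, $P=0$, and hence $u=0$. ∎

## VI. Conclusion

For strong coupling, a delay just above its Hopf value, and nearly identical agents, rigid rotation is almost globally attracting on an Erdős–Rényi network above mean degree $c_*\log N$. Between the connectivity threshold and this value, the bulk keeps rotating but rigid rotation is almost never reached. The logarithm comes from fluctuations in the degrees, since identical agents on a good regular expander need only a bounded number of links each.

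The constants $\sigma_1$, $b_0$ and $h$ are not explicit, and we make no claim about the moderate couplings simulated in [3]. We also leave open the case $c=c_*$ and the long-time motion of the agents that fail to lock below the threshold.

## Appendix A: Limit sets of the mean-field equation

We prove Proposition 5. Until the last step, $\varepsilon=0$.

**Step 1: at $\sigma=\sigma_H$, the only bounded entire solution is zero.** We use Popov's multiplier method [15]. Let $\mathcal LW=\dot W+\int_{t-\sigma}^tW$. For compactly supported Lipschitz $\phi$, Plancherel's theorem gives
$$
\int\mathcal L\phi\cdot\Big(\phi+\frac\sigma4\dot\phi\Big)dt=\frac\sigma{8\pi}\int Q(\sigma\xi)\,|\hat\phi(\xi)|^2d\xi,\qquad
Q(x)=\frac{4\sin x}x+\frac{2x^2}{\pi^2}-1+\cos x .
$$
The even function $Q$ is nonnegative, because
$$
Q(\pi+y)=1-\cos y+\frac{2y^2}{\pi^2}+4\Big(\frac y\pi-\frac{\sin y}{\pi+y}\Big).
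$$
For $y\ge0$ the last term is nonnegative since $\sin y\le y$. For $-\pi<y<0$ it is nonnegative since $\sin|y|\ge|y|(\pi-|y|)/\pi$.

A solution satisfies
$$
\mathcal LW\cdot\Big(W+\frac\sigma4\dot W\Big)=-|W|^4-\frac\sigma{16}\frac d{dt}|W|^4 .
$$
Take for $\phi$ the product of a bounded entire solution with a cutoff that equals one on $[t_1,t_2]$ and vanishes outside $[t_1-1,t_2+1]$. We obtain
$$
\int_{t_1}^{t_2}|W|^4\le C\sup\big\{|W(t)|^2:\operatorname{dist}(t,\{t_1,t_2\})\le2\sigma\big\}.
$$
Thus $W\in L^4(\mathbb R)$. Since $\dot W$ is bounded, $W\to0$ at both ends, and the same inequality gives $W=0$. By the Arzelà–Ascoli theorem, $\sup_{W\in\mathcal A}\sup_t|W(t)|\to0$ as $\sigma\to\sigma_H$.

**Step 2: the spectrum at $\sigma_H$.** Suppose $\Delta(\lambda)=0$ with $\lambda=\alpha+i\beta$ and $\alpha,\beta\ge0$. From $\lambda^2+1=e^{-\lambda\sigma}$ we get $|\lambda|^2\le2$, so $\beta\sigma\le\pi$. The imaginary part,
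$$
2\alpha\beta=-e^{-\alpha\sigma}\sin\beta\sigma,
$$
forces both sides to vanish. Since $\Delta>0$ on $[0,\infty)$, we have $\lambda=i\sqrt2$.

This root is simple, with $\Delta'(i\sqrt2)=2+i\pi/2$. Its derivative with respect to $\sigma$ is $g_0=(2+i\pi/2)^{-1}$, and $\operatorname{Re}g_0>0$. In particular, zero is unstable for small $\mu=\sigma-\sigma_H>0$.

**Step 3: the small solutions.** This is a Hopf bifurcation with $O(2)$ symmetry [16]. The equivariant center manifold theorem for delay equations [17] gives a smooth four-dimensional manifold containing all sufficiently small entire solutions. By Step 1, it contains $\mathcal A$.

Write $W=z_1+\bar z_2+O(|z|^3)$. Rotations act by $(z_1,z_2)\mapsto(e^{i\theta}z_1,e^{-i\theta}z_2)$, and reflection exchanges $z_1$ and $z_2$. Keeping the resonant terms of $|W|^2W$ gives the normal form
$$
\dot z_1=\big(i\sqrt2+g_0\mu+O(\mu^2)\big)z_1-g_0\big(|z_1|^2+2|z_2|^2\big)z_1+O(\mu|z|^3+|z|^5),
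$$
together with its reflection. It follows that $|z|=O(\sqrt\mu)$ on $\mathcal A$. Put $z=\sqrt\mu\,e^{i\sqrt2t}Z$ and use the time $\mu t$. Up to an error $O(\mu)$ in $C^1$ with respect to $Z$,
$$
Z_1'=g_0(1-|Z_1|^2-2|Z_2|^2)Z_1,\qquad Z_2'=g_0(1-|Z_2|^2-2|Z_1|^2)Z_2.\tag{A1}
$$

The amplitudes $a_n=|Z_n|^2$ of (A1) obey a planar system with the strict Lyapunov function
$$
\tfrac12(a_1^2+a_2^2)+2a_1a_2-a_1-a_2 .
$$
Its equilibria are the source $(0,0)$, the saddle $(1/3,1/3)$, and the sinks $(1,0)$ and $(0,1)$. They correspond to a point, a torus and two circles, all normally hyperbolic.

A compact normally hyperbolic manifold of a diffeomorphism persists under $C^1$-small perturbations, as a nearby manifold that is the largest invariant set in a fixed neighborhood [18, Thm. 4.1]. Apply this to the time-$T$ map, where $T$ is a multiple of $\sqrt2\,\pi$ and $\mu T\to1$. That map converges in $C^1$ to the time-one map of (A1). By local maximality, the four persistent manifolds are invariant under the flow and under rotations. The torus is also invariant under reflection.

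The two circles are orbits of the rotation group, so they are $\Gamma_0^\pm$. The torus is a graph over the two phases, and it meets the plane $z_1=z_2$ in an invariant circle. This circle is a real periodic solution $q$, whose rotations fill the torus. The expanding normal direction gives $q$ a multiplier outside the unit circle. This proves (ii).

Chains of the exact flow project to chains of the planar system, with additional jumps $O(\mu)$. Every chain recurrent point of $\mathcal A$ therefore lies near one of the four manifolds. By local maximality it lies on one. An internally chain transitive set of a flow is connected, so (i) follows.

**Step 4: the exponents of the rotation.** At $\mu=\varepsilon=0$, the zeros of $\chi$ in the closed right half-plane are a double zero at $0$ and simple zeros at $\pm2i\nu$. For small $\mu>0$, we expand using $\Delta(\pm i\nu)=-S^2$. These zeros become
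$$
0,\qquad-2S^2\operatorname{Re}g_0+o(S^2),\qquad 2i\nu-g_0S^2+o(S^2),
$$
and the conjugate of the last. The other zeros stay in the open left half-plane, since the zeros in any right half-plane remain bounded.

Now fix $\mu$ and let $\varepsilon$ be small. The zero at the origin persists by symmetry, and the others move continuously. This proves (iii). ∎

## Appendix B: Entrainment of a single agent

We prove Lemma 10. Constants depend only on $\sigma$, and $o(1)$ refers to $\varepsilon\to0$.

**The response.** The equation $\Psi(v;k,\nu,1)=kS$ determines $v$ once $y=|v|^2$ solves
$$
R(y):=y\big[(k-\nu^2)^2+\nu^2(\varepsilon-y)^2\big]=k^2S^2 .
$$
The real Jacobian determinant of $v\mapsto\Psi$ is
$$
R'(y)=(k-\nu^2)^2+\nu^2(\varepsilon-y)(\varepsilon-3y).
$$
For $k\le1$ and small $\varepsilon$, this is positive for all $y$. For $k\ge1$, every root exceeds $3\varepsilon$, and $R'>0$ in that range. The solution is therefore unique and nondegenerate. Since $\Psi$ is proper, locally uniformly in its parameters, compactness gives (i).

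Comparing $R(\varepsilon/2)$ with $k^2S^2$ shows that $s^2-\varepsilon/2$ has the sign of $k-k_*$. In the original units, the equality case is (3).

If $s^2\ge3\varepsilon$, then (6) gives
$$
\frac d{dt}\big(|u|^2+|\Phi|^2/k\big)\le-\varepsilon|u|^2,
$$
both for (14) and for its linearization. LaSalle's principle proves (ii) in this case. From now on $s^2\le3\varepsilon$, which implies $k=O(\sqrt\varepsilon)$.

**Linear stability.** Put $\alpha=\varepsilon-2s^2$. The linear part of $f(s+u)-f(s)$ is $\alpha u-s^2\bar u$. Since $k>0$ is small, $\pm i\nu$ are not eigenvalues. Any other imaginary eigenvalue $i\xi$ satisfies
$$
(ip_+-\alpha)(ip_--\alpha)=s^4,\qquad p_\pm=\xi\pm\nu-\frac k{\xi\pm\nu}.
$$
If $\alpha\ne0$, this requires $p_++p_-=0$ and $\alpha^2+p_+^2=s^4$. The first condition gives $\xi=0$ or $\xi^2=\nu^2+k$. Then $p_+=\nu-k/\nu$ or $p_+=2\nu$, and either contradicts $s^4\le9\varepsilon^2$.

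We can therefore decrease the coefficient of $\bar u$ to zero, keeping $\alpha$ fixed, without any eigenvalue crossing the imaginary axis. At the end we have a linear oscillator with friction $-\alpha$. So all four eigenvalues have real parts with the sign of $\alpha$. This proves the linear statements.

**Global stability.** Let $\varepsilon/2<s^2\le3\varepsilon$. Then $k\asymp\sqrt\varepsilon$, so $\varepsilon/\sqrt k=o(1)$. Substituting $u=\sqrt\varepsilon\,u_1$ and $\Phi=\sqrt{\varepsilon k}\,u_2$ gives
$$
\dot u_1=-i\nu u_1+\sqrt k\,u_2+\varepsilon\mathcal N(u_1),\qquad\dot u_2=-i\nu u_2-\sqrt k\,u_1 .
$$
Here $\mathcal N$ is a polynomial with bounded coefficients, no constant term, and leading term $-|u_1|^2u_1$. With $\varrho^2=|u_1|^2+|u_2|^2$,
$$
\frac d{dt}\Big(\frac{\varrho^2}2-\frac\varepsilon{\sqrt k}\frac{u_1\cdot u_2}\varrho\Big)
=\varepsilon\Big(u_1\cdot\mathcal N-\varrho+\frac{2|u_1|^2}\varrho+o(1)|\mathcal N|\Big)\le\varepsilon(C-\varrho).
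$$
Every solution thus eventually stays in a ball whose radius is independent of $\varepsilon$. We work in that ball.

In the coordinates $z_\pm=(u_1\mp iu_2)/\sqrt2$, the system without $\mathcal N$ is diagonal, with eigenvalue gaps at least $2\sqrt k$. A real linear change of coordinates, within $O(\varepsilon/\sqrt k)$ of the identity, diagonalizes the full linear part. In the new coordinates,
$$
\dot z_\pm=\lambda_\pm z_\pm+O(\varepsilon|z|^2),\qquad\lambda_\pm=i(\pm\sqrt k-\nu)+O(\varepsilon),\qquad\operatorname{Re}\lambda_\pm<0 .
$$
For $H=|z_+|^2+|z_-|^2$ we get $\dot H\le\varepsilon(P_3+P_4)$. Here $P_3$ is a cubic form in $z,\bar z$ with bounded coefficients. The coefficients of the quartic form $P_4$ are within $o(1)$ of those of $-\frac12|z_++z_-|^4$.

A monomial $m$ of degree $n$ satisfies $\dot m=\Lambda_mm+O(\varepsilon|z|^{n+1})$, where $\Lambda_m$ is the corresponding sum of eigenvalues. Every cubic monomial has $|\Lambda_m|\ge\nu/2$. Every quartic monomial other than $|z_+|^4$, $|z_-|^4$ and $|z_+z_-|^2$ has $|\Lambda_m|\ge\sqrt k$.

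For each of these monomials, with coefficient $c_m$ in $P_3+P_4$, subtract $\varepsilon c_mm/\Lambda_m$ from $H$. The resulting real function satisfies $\tilde H=(1+o(1))H$ and
$$
\frac{d\tilde H}{dt}\le-\frac\varepsilon2\big(|z_+|^4+|z_-|^4+4|z_+z_-|^2\big)+o(\varepsilon)|z|^4\le-\frac\varepsilon4H^2 .
$$
Hence every solution tends to zero. ∎
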